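# Approximating Swap-Bribery for Coalitions under Borda

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the size of a coalition affects the approximability of swap-bribery in parliamentary elections under Borda, with no electoral threshold. Barr, Aumann and Kraus proved NP-hardness in this setting for the Coalition-Bribery problem (CB) and for its variant with a preferred party (CBP). We fix the number $h$ of coalition parties, leave the numbers of other parties and of voters unbounded, and let the briber miss the seat targets by the share of one voter (two voters in CBP).

With these conventions, and assuming P ≠ NP, the best polynomial-time approximation factor for the cost of CB is $1$ for $h=1$, exactly $3/2$ for $h=2$, and $(1+o(1))\ln h$ as $h$ grows. For CBP it is exactly $2$ for $h=2$, and $\Theta(\log h)$ as $h$ grows. The lower bounds hold even when all voters are identical.

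## 1 Introduction

A briber in a parliamentary election may care about the combined strength of several parties. Barr, Aumann and Kraus [3] formalized this in two problems. In *Coalition-Bribery* (CB), a given coalition must reach a target share of the seats. In *Coalition-Bribery-with-Preferred-party* (CBP), one party must also hold a target share of the coalition's seats. Without an electoral threshold, every case they examine is polynomial except swap-bribery under Borda.

Their hardness proof for this case uses one voter and a coalition of all parties but one. Actual coalitions have few members, and actual electorates are so large that one voter's share of the parliament is negligible. We therefore ask: *if the briber can spare one voter's share, does any hardness remain, and how does it depend on the size of the coalition?*

For a single party, none remains. With two parties the cost is already hard to approximate, and the best possible factor then grows like the natural logarithm of the coalition's size. The source of the difficulty is that one paid swap can clear the way for several coalition parties at once.

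**Setting.** Throughout, seats are proportional to Borda points and there is no threshold. The coalition has a fixed number $h$ of parties, and there are $n$ voters. An algorithm may miss the seat targets by $1/n$ in CB and by $2/n$ in CBP. Its cost is compared with that of the cheapest bribe that meets the targets in full.

**Results.** Table 1 lists the bounds, where $H_h=1+\frac12+\dots+\frac1h$ and $H_0=0$. For CB they match when $h\le2$, are within a factor of two for every $h$, and match asymptotically. We also separate the two problems, which have the same complexity in every case of [3]. For two parties, adding a preferred party raises the best factor from $3/2$ to $2$.

| Coalition size | CB: NP-hard below | CB: achieved | CBP: NP-hard below | CBP: achieved |
|---|---|---|---|---|
| $1$ | – | $1$ | – | $1$ |
| $2$ | $3/2$ | $3/2$ | $2$ | $2$ |
| $3$ | $11/6$ | $5/2$ | $5/2$ | $3$ |
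| fixed $h\ge2$ | $H_h$ (T6) | $\min\{H_{\lfloor h/2\rfloor}+H_{\lceil h/2\rceil},\,(\sqrt{H_h}+2)^2\}$ (T5) | $1+H_{h-1}$ (T10) | $\min\{h,\,8H_h+4\}$ (T9) |

*Table 1: Approximation factors in the sense of Definition 2. T refers to a theorem.*

**Proofs.** The algorithms are analyzed in the main text. Both hardness theorems follow from one reduction, given in full in the appendix.

## 2 Related Work

Bribery was introduced by Faliszewski, Hemaspaandra and Hemaspaandra [12], and swap-bribery by Elkind, Faliszewski and Slinko [10].

**Parliamentary Elections.** Put and Faliszewski [15] study shift-bribery for one party, and Bredereck et al. [6] study campaigns for one party under apportionment methods. Barr et al. [4] extend the coalitional model to control, with each voter supporting a single party. To our knowledge, the NP-hardness in [3] is the only earlier result specific to the two problems studied here.

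**Approximate and Fractional Bribery.** Faliszewski, Manurangsi and Sornat [13] give an approximation scheme for single-winner shift-bribery. Like them, we use the fact that a basic solution of a linear program has few fractional variables. Koutecký et al. [14] show that single-winner Borda swap-bribery with general prices remains hard when voters are divisible.

**Labeling and Cuts.** Our relaxation follows those used for metric labeling [7], where rounding with one common random number is standard. Paying for arcs along which a label decreases is the objective of Linear Cut [11]. There, recursive halving is known to give a logarithmic factor, and three terminals admit the factor $\sqrt2$ [5]. Our rounding has the additional task of preserving the coalition's points.

The unbiasedness in Lemma 2 is an analogue of a property of QuickSort proved by Ailon and Mohri [1]. Our reduction starts from the familiar encoding of Label Cover as a monotone formula (see [9]).

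## 3 Model

We use the model of [3]. There is a set $C$ of $m$ parties, and $n$ voters with preference orders $O_1,\dots,O_n$. An order gives each party one point for every party ranked below it, so it distributes $M=\binom m2$ points. We write $\mathrm{Borda}(O,S)$ for the points that $O$ gives to a set $S$. The share $\mathrm{seats}(S)$ is the total number of points of $S$, divided by $nM$.

**Bribery.** A bribe replaces each $O_i$ by an order $\hat O_i$. It pays a rational price $sw_i(x,y)\ge0$ for each pair in which $x$ is above $y$ in $O_i$ and below $y$ in $\hat O_i$. We set $sw_i(x,y)=0$ when $x$ is not above $y$ in $O_i$.

### 3.1 Problem Definition

**Definition 1 (Borda₀-CB and Borda₀-CBP).**
*Given:* an election, swap prices, a coalition $A\subsetneq C$ of $h\ge1$ parties, and $\varphi\in[0,1]$. In CBP we are also given $c_1\in A$ and $\rho\in[0,1]$.
*Find:* a cheapest *successful* bribe, meaning one after which $\mathrm{seats}(A)\ge\varphi$ and, in CBP, $\mathrm{seats}(c_1)\ge\rho\cdot\mathrm{seats}(A)$. Its cost is denoted OPT.

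**Definition 2 (Approximation).** A bribe *misses by at most $\delta$* if the required inequalities hold once $\delta$ is added to their left sides. An *$\alpha$-approximation* is a polynomial-time algorithm that, whenever a successful bribe exists, returns a bribe of cost at most $\alpha\cdot\mathrm{OPT}$ that misses by at most $1/n$ in CB, or $2/n$ in CBP.

Without this allowance, even the case $h=n=1$ contains Minimum $k$-Union, which asks for $k$ sets of a given family with the smallest union. That problem is conjectured to be hard to approximate within a polynomial factor [8]. To see the containment, let the universe have $r$ elements. Rank $r+1$ copies of each set first, then the elements, and then $c_1$. Charge $1$ for $c_1$ to pass an element, and a prohibitive price for an element to pass a set containing it. The least cost of $k(r+1)$ points is the least size of a union of $k$ sets.

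**Notations.** Let $\bar A=C\setminus A$, let $z^+=\max(z,0)$, and let $[\cdot]$ denote an indicator. A preference order $\hat O$ induces an order $\tau=(a_1,\dots,a_h)$ of $A$, listed from the top. It also gives each $x\in\bar A$ a *level* $\ell(x)\in\{0,\dots,h\}$, the number of coalition parties above $x$. Then

$$\mathrm{Borda}(\hat O,A)=\binom h2+\sum_{x\in\bar A}\ell(x),\qquad \mathrm{Borda}(\hat O,a_k)=h-k+\sum_{x\in\bar A}[\ell(x)\ge k].\tag{1}$$

Every pair $(\tau,\ell)$ arises from some order. The cheapest such order for voter $i$ keeps parties of equal level in their original order. We identify $(\tau,\ell)$ with this order. Its cost is

$$\sum_{j<k}sw_i(a_k,a_j)+\sum_{x\in\bar A}\sum_{j}\Big(sw_i(x,a_j)[\ell(x)\ge j]+sw_i(a_j,x)[\ell(x)<j]\Big)+\sum_{x,y\in\bar A}sw_i(x,y)[\ell(x)>\ell(y)].\tag{2}$$

**Example.** A voter ranks $x\succ y\succ a_1\succ a_2$. Moving a coalition party past $y$ is prohibitively expensive, $sw(x,y)=1$, and all other swaps are free. The coalition can gain nothing for free. One paid swap between its opponents allows $y\succ a_1\succ a_2\succ x$, in which both coalition parties gain a point.

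## 4 Rounding Schemes

We relax a level to a vector in $U_h=\{u:1\ge u_1\ge\dots\ge u_h\ge0\}$. Let $X_u$ be the random level with $\Pr[X_u\ge j]=u_j$, and put
$$d(u,v)=\max_j\,(u_j-v_j)^+.$$

**Definition 3.** A *scheme of stretch $\alpha\ge1$* is a random function $L:U_h\to\{0,\dots,h\}$ such that, for all $u,v$ and $j$:

- **(S1)** $u_j=1$ implies $L(u)\ge j$, and $u_j=0$ implies $L(u)<j$;
- **(S2)** $\Pr[L(u)>L(v)]\le\alpha\, d(u,v)$.

The scheme *preserves* a function $g$ if $\mathbb E\,g(L(u))\ge\mathbb E\,g(X_u)$ for all $u$. It *preserves points* if it preserves $g(\ell)=\ell$, that is, if $\mathbb E\,L(u)\ge\sum_j u_j$.

We consider only schemes of the following form. The scheme draws $O(h)$ uniform numbers from $(0,1)$ and makes one random choice from a finite set depending only on $h$. It inspects $u$ only by comparing those numbers with $O(h^2)$ rational numbers easily computed from $u$. For fixed $h$, all its possible outcomes on $m$ given vectors can therefore be listed in polynomial time.

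**Lemma 1.** *Fix $h$.*

*(a) If some scheme of stretch $\alpha$ preserves points, then CB has an $\alpha$-approximation.*

*(b) Suppose that a finite family of schemes of stretch $\alpha$ contains, for all $1\le k\le h$, $\mu\ge0$ and $\gamma\ge-\mu$, a scheme preserving*
$$g(\ell)=\gamma\ell+\mu[\ell\ge k].\tag{3}$$
*Then CBP has an $\alpha$-approximation.*

*Proof.* We prove (b). For (a), omit $f_2$ and set $\mu=0$ below. Define
$$f_1(O)=\frac{\mathrm{Borda}(O,A)}M-\varphi,\qquad f_2(O)=\frac{\mathrm{Borda}(O,c_1)-\rho\,\mathrm{Borda}(O,A)}M.$$
A bribe is successful exactly when $F_1=\sum_i f_1(\hat O_i)$ and $F_2=\sum_i f_2(\hat O_i)$ are nonnegative.

**First step: relax.** For each voter $i$, choose a probability distribution $(z_{i\tau})$ over the orders $\tau$ of $A$. For each $i$, $\tau$ and $x\in\bar A$, choose $u^{i\tau x}\in U_h$. In (1) and (2), replace $[\ell(x)\ge j]$ by $u^{i\tau x}_j$, its complement by $1-u^{i\tau x}_j$, and $[\ell(x)>\ell(y)]$ by $d(u^{i\tau x},u^{i\tau y})$. Average over $\tau$ with weights $z_{i\tau}$, and minimize the total cost subject to $F_1,F_2\ge0$.

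Since $d$ is a maximum of linear forms, this is a linear program in the variables $z_{i\tau}$ and $z_{i\tau}u^{i\tau x}$. Every successful bribe gives a feasible solution with $0/1$ entries, so the optimum is at most OPT. Compute an optimal solution.

**Second step: build menus.** The *menu* of voter $i$ consists of the orders $(\tau,\ x\mapsto L(u^{i\tau x}))$, over all $\tau$ and all outcomes $L$ of the schemes in the family. A second linear program chooses a distribution over each menu, minimizing the expected cost subject to $\mathbb EF_1,\mathbb EF_2\ge0$.

We claim that this program is feasible with value at most $\alpha\cdot\mathrm{OPT}$. By duality, it suffices to find, for all $\lambda,\mu\ge0$, distributions with
$$\mathbb E[\mathrm{cost}-\lambda F_1-\mu F_2]\le\alpha\cdot\mathrm{OPT}.$$
For voter $i$, draw $\tau$ according to $z_{i\tau}$, and let $k$ be the position of $c_1$ in $\tau$. By (1), $\lambda f_1+\mu f_2$ equals $\frac1M\sum_x g(\ell(x))$ plus a term depending only on $\tau$, where $g$ is (3) with $\gamma=\lambda-\mu\rho\ge-\mu$. Round with a scheme that preserves $g$. Then $\mathbb E[\lambda F_1+\mu F_2]$ is at least its relaxed value, which is nonnegative.

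To bound the cost, let $v$ be $u$ with coordinates $j,\dots,h$ set to $0$. Then $L(v)<j$ by (S1), so (S2) gives $\Pr[L(u)\ge j]\le\alpha u_j$. Setting coordinates $1,\dots,j$ to $1$ instead gives $\Pr[L(u)<j]\le\alpha(1-u_j)$. Together with (S2), these bound the expectation of every term of (2) by $\alpha$ times its relaxed value. The claim follows.

**Third step: choose the bribe.** Compute a basic optimal solution of the second program. It has $n+2$ constraints besides nonnegativity, so at most $n+2$ variables are positive. Hence at most two voters use more than one order (at most one voter in CB). Give each voter the cheapest order that it uses. The cost does not increase. Each of $f_1,f_2$ ranges over an interval of length at most $1$, so the bribe misses by at most $2/n$ (by at most $1/n$ in CB). ∎

## 5 Borda₀-CB

### 5.1 Small Coalitions

Our first scheme is a binary search with random pivots. Draw independent uniform $\theta_1,\dots,\theta_h$ and, independently, a uniformly random ranking of $\{1,\dots,h\}$. *Test $j$ passes* for $u$ if $\theta_j\le u_j$.

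**The search scheme.** Start with $p=0$ and $q=h$. While $p<q$, use the first-ranked test $j$ in $\{p+1,\dots,q\}$. If it passes, set $p=j$, and otherwise set $q=j-1$. Output $p$.

**Lemma 2.** *The search scheme has stretch $\beta_h=H_{\lfloor h/2\rfloor}+H_{\lceil h/2\rceil}$, and $\mathbb E\,L(u)=\sum_j u_j$.*

*Proof.* If $u_j=1$ then tests $1,\dots,j$ pass, and if $u_j=0$ then tests $j,\dots,h$ fail. This gives (S1).

Fix the results of all tests, with $a$ passes and $b$ failures. We show by induction on $a+b$ that the expected output is $a$, and that the expected number of tests used is at most $H_a+H_b$. Both statements are trivial for $a+b=0$.

Suppose the first test used is $j$. If it passes, the expected output is, by induction, $a$ plus the number of failures before $j$. If it fails, the expected output is $a$ minus the number of passes after $j$. Summed over $j$, the two corrections cancel, since each counts the pairs in which a failure precedes a pass. So the expected output is $a$. Averaging over the $\theta_j$ gives $\mathbb E\,L(u)=\sum_j u_j$.

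If the first test is the $r$-th pass, then $a-r$ passes and at most $b$ failures remain. If it is the $r$-th failure, then at most $a$ passes and $r-1$ failures remain. As $\sum_{r=0}^{a-1}H_r=a(H_a-1)$, the expected number of tests is at most
$$1+\frac{a(H_a-1+H_b)+b(H_a+H_b-1)}{a+b}=H_a+H_b.$$
For $a+b=h$ this is at most $\beta_h$.

Finally, if $L(u)>L(v)$, the two searches first diverge at a test $j$ with $v_j<\theta_j\le u_j$. Whether the search for $v$ uses test $j$ does not depend on $\theta_j$. Thus
$$\Pr[L(u)>L(v)]\le d(u,v)\sum_j\Pr[\text{the search for $v$ uses }j]\le\beta_h\,d(u,v).\qquad∎$$

For two parties, it helps to correlate the tests.

**Lemma 3.** *For $h=2$, the search scheme with $\theta_2=1-\theta_1$ preserves points and has stretch $3/2$.*

*Proof.* The proofs of (S1) and of $\mathbb E\,L(u)=u_1+u_2$ did not use independence between the $\theta_j$. For (S2), let $\delta=d(u,v)$. The searches diverge in favor of $u$ at the first test with probability at most $\delta$. They can do so at the second test in two ways, each of probability at most $\delta/2$:

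- Test 1 is first and passes for both, and test 2 passes only for $u$. Then $1=\theta_1+\theta_2\le v_1+u_2$.
- Test 2 is first and fails for both, and test 1 passes only for $u$. Then $1=\theta_1+\theta_2>v_1+u_2$.

For given $u,v$, at most one of these is possible. The total is at most $3\delta/2$. ∎

### 5.2 Large Coalitions

The stretch $\beta_h$ is about $2\ln h$. A different scheme removes the factor $2$. Fix a rational $\kappa>1$ and put $w_r=\kappa/(\kappa+r-1)$. These weights decrease, $w_1=1$, and $rw_r\ge1$.

**The scan scheme.** Draw independent uniform $\theta_1,\dots,\theta_h$ and start with $p=0$. For $j=1,\dots,h$ in turn, if $\theta_j\le w_{j-p}u_j$, *jump* to $j$ by setting $p=j$. Output $p$.

**Lemma 4.** *The scan scheme preserves points and has stretch $\kappa H_{h-1}+4\kappa/(\kappa-1)$.*

*Proof.* If $u_j=1$, the scan jumps at each of the steps $1,\dots,j$. If $u_j=0$, it never jumps from step $j$ on. This gives (S1). Given the current $p$, step $j$ increases $p$ in expectation by $(j-p)w_{j-p}u_j\ge u_j$, so points are preserved.

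If $u\ge v$ coordinatewise, induction on the step shows that the scan for $u$ jumps whenever the scan for $v$ does. So $L$ is monotone. In proving (S2) we may therefore replace $u$ by the coordinatewise maximum of $u$ and $v$, which leaves $\delta=d(u,v)$ unchanged.

Suppose that $L(v)=b<L(u)$. After step $b$, both scans are at $b$. Let $j>b$ be the next jump for $u$. Then $w_{j-b}v_j<\theta_j\le w_{j-b}u_j$, and $\theta_k>w_{k-b}v_k$ for every other $k>b$. Let $e_b$ be the probability that the scan for $v$ is at $b$ after step $b$, with $e_0=1$. By independence,
$$\Pr[L(u)>L(v)]\le\delta\sum_{0\le b<j\le h}t_{b,j},\qquad t_{b,j}=e_b\,w_{j-b}\prod_{k>b,\ k\ne j}(1-w_{k-b}v_k).$$
Writing $P_b=\Pr[L(v)=b]$, we also have
$$t_{b,j}\,(1-w_{j-b}v_j)=w_{j-b}P_b.\tag{4}$$
Put $s=(1+1/\kappa)/2$. We split the terms into three groups.

**Terms with $j\ge b+2$.** By (4), $t_{b,j}\le P_b\,w_{j-b}/(1-w_{j-b})=\kappa P_b/(j-b-1)$. These terms sum to at most $\kappa H_{h-1}$.

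**Terms with $j=b+1$ and $v_j<s$.** By (4), $t_{b,j}\le P_b/(1-s)$. These sum to at most $1/(1-s)=2\kappa/(\kappa-1)$.

**Terms with $j=b+1$ and $v_j\ge s$.** Let $J$ be the last index with $v_J\ge s$. Since $v$ is nonincreasing, $t_{b,b+1}\le q_{J-b}$, where $q_k=\prod_{r=2}^k(1-sw_r)$ and $q_1=1$. The definition of $w_{k+1}$ gives
$$(s\kappa-1)\,q_k=(\kappa+k-1)\,q_k-(\kappa+k)\,q_{k+1}.$$
Summing over $k$, these terms total at most $\kappa/(s\kappa-1)=2\kappa/(\kappa-1)$. ∎

At $\kappa=1+2/\sqrt{H_h}$, the bound of Lemma 4 is strictly below $(\sqrt{H_h}+2)^2$. The same therefore holds for a nearby rational $\kappa$. Lemmas 1–4 now give:

**Theorem 5.** *For every fixed $h$, Borda₀-CB with swap-bribery has an approximation, in the sense of Definition 2, with factor*
$$\min\left\{H_{\lfloor h/2\rfloor}+H_{\lceil h/2\rceil},\ \big(\sqrt{H_h}+2\big)^2\right\}.$$
*For $h=2$ it has a $3/2$-approximation.*

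### 5.3 Hardness

The lower bound is proved in the appendix by a reduction from Label Cover.

**Theorem 6.** *Fix $h\ge2$ and $1\le\alpha<H_h$. Unless P = NP, Borda₀-CB with swap-bribery has no $\alpha$-approximation. This holds even if all voters have the same order and the same polynomially bounded integer prices.*

**Corollary 7.** *Assume P ≠ NP. In the sense of Definition 2, the best factor for CB is $1$ for $h=1$, is $3/2$ for $h=2$, and is $(1+o(1))\ln h$ as $h$ grows. The same holds with $|\bar A|$ in place of $h$. If neither size is bounded, no constant factor is achievable.*

*Proof.* Only the statement about $|\bar A|$ needs an argument. Reverse all orders, transpose the prices, and exchange $A$ with $\bar A$. Costs are unchanged, and so is the number of pairs in which a coalition party is above an opponent. By (1), the coalition's share changes by a constant, which we add to $\varphi$. This transformation is its own inverse. ∎

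In particular, the hard instances of [3], which have $|\bar A|=1$, admit the factor $1$ once one voter's share can be spared.

## 6 Borda₀-CBP

In CBP, extra points for the other coalition parties can break the ratio constraint. Preserving points is therefore no longer enough.

**Lemma 8.** *The hypothesis of Lemma 1(b) holds with $\alpha=h$, and also with $\alpha=4\beta_h+4$.*

*Proof.* For the first bound, draw one uniform $\theta$ and let $L(u)=|\{j:\theta\le u_j\}|$. Then (S1) holds and $L(u)$ is distributed as $X_u$, so every function is preserved. If $L(u)>L(v)$ then $v_j<\theta\le u_j$ for some $j$, so the stretch is $h$.

For the second bound, fix $g$ as in (3).

**The case $\gamma\ge0$.** Take the maximum of the search scheme and $k\cdot[\theta\le u_k]$, for a fresh uniform $\theta$. This satisfies (S1), has stretch $\beta_h+1$, and preserves both $\ell$ and $[\ell\ge k]$.

**The case $\gamma<0$.** Scale so that $\gamma=-1$ and $\mu\ge1$. Put $r=\max(0,\lceil k-\mu\rceil)<k$ and $\sigma=r-k+\mu$. Then $\sigma\ge0$, and $\sigma<1$ if $r\ge1$. Let $u'_j=(2u_j-1)^+$. Using independent randomness, compute:

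- $L_1$, $L_2$ and $L_3$, the outputs of the search scheme on $(u_1,\dots,u_{r-1})$, on $(u'_{r+1},\dots,u'_{k-1})$ and on $(u_{k+1},\dots,u_h)$, where an empty list gives $0$;
- $I_1=[\theta\le u'_r]$, needed only if $r\ge1$, and $I_2=[\theta'\le2u_k]$.

If $r\ge1$ and either $L_1<r-1$ or $I_1=0$, output $L=L_1$. Otherwise output $L=r+L_2$ if $I_2=0$, and $L=k+L_3$ if $I_2=1$. The scheme depends only on $r$ and $k$, so the family is finite.

Property (S1) follows from (S1) for the three searches, since the changes of coordinates fix $0$ and $1$. The output is nondecreasing in each of $L_1,I_1,L_2,I_2,L_3$. A union bound therefore gives stretch $\beta_h+2+2\beta_h+2+\beta_h$.

It remains to show that $g$ is preserved. We have
$$-g(\ell)=\Big(\min(\ell,r)-\sigma[\ell\ge k]\Big)+\sum_{r<j<k}[j\le\ell<k]+(\ell-k)^+.$$
We check that each of the three parts has no larger expectation under $L$ than under $X_u$. For $j<k$,
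$$u'_j\Pr[I_2=0]=(2u_j-1)^+(1-2u_k)^+\le u_j-u_k=\Pr[j\le X_u<k].\tag{5}$$
Indeed, if both factors are positive, they lie in $(0,1]$ and their product is at most their average.

The middle part is at most $L_2(1-I_2)$, so Lemma 2 and (5) bound its expectation as required. The last part is at most $L_3$, whose mean is $\sum_{j>k}u_j=\mathbb E(X_u-k)^+$.

If $r=0$, the first part is $-\sigma[\ell\ge k]$, and $\Pr[L\ge k]=\min(1,2u_k)\ge u_k$. If $r\ge1$, the first part equals
$$\min(\ell,r-1)+(1-\sigma)[\ell\ge r]+\sigma[r\le\ell<k].$$
Here $\min(L,r-1)=L_1$ has mean $\sum_{j<r}u_j=\mathbb E\min(X_u,r-1)$. Also $\Pr[L\ge r]\le u'_r\le u_r$, and (5) bounds $\Pr[r\le L<k]\le u'_r\Pr[I_2=0]$. ∎

Since $\beta_h\le2H_h$, Lemma 1 gives:

**Theorem 9.** *For every fixed $h$, Borda₀-CBP with swap-bribery has a $\min\{h,\,8H_h+4\}$-approximation, in the sense of Definition 2.*

Giving extra weight to the preferred party strengthens the reduction behind Theorem 6.

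**Theorem 10.** *Fix $h\ge2$ and $1\le\alpha<1+H_{h-1}$. Unless P = NP, Borda₀-CBP with swap-bribery has no $\alpha$-approximation, even under the restrictions of Theorem 6.*

**Corollary 11.** *Assume P ≠ NP. In the sense of Definition 2, the best factor for CBP is $2$ for $h=2$, and $\Theta(\log h)$ as $h$ grows.*

## 7 Conclusions and Future Work

Once one voter's share can be spared, the size of the coalition governs the approximability of Borda swap-bribery without a threshold. A single party can be promoted at optimal cost, while $h$ parties incur a factor of about $\ln h$ unless P = NP.

The exact factors for $h\ge3$ remain open, as does the leading constant for CBP. The exponents of our running times grow with $h$, and it would be useful to obtain the same guarantees in fixed-parameter time. Restricted prices, such as prices whose ratios are bounded, may also allow better factors.

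## Appendix A: Proof of Theorems 6 and 10

We build a preference order in which one set of paid swaps can earn points at many levels simultaneously, provided that a Label Cover instance is satisfiable. If the instance is far from satisfiable, each level has to be paid for almost separately.

**Definition 4 (Label Cover).** An instance consists of a bipartite graph with edge set $E$ and no isolated vertices, alphabets $\Sigma$ and $\Sigma'$ for its left and right vertices, and a map $\psi_e:\Sigma\to\Sigma'$ for each edge. A labeling *satisfies* $e=(u,v)$ if $\psi_e$ maps the label of $u$ to the label of $v$.

We use the following theorem [2, 16]. For every $\delta>0$ there are alphabets for which it is NP-hard to distinguish *yes-instances*, where some labeling satisfies all edges, from *no-instances*, where every labeling satisfies at most $\delta|E|$ edges. We take $\delta=\varepsilon^3/4$, for a constant $\varepsilon\in(0,1)$ chosen later.

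### A.1 A Formula

Let $D=|E|$ and $\Omega=E\times\Sigma$. For $Z\subseteq\Omega$, define
$$F(Z)=\bigwedge_{v\text{ right}}\ \bigvee_{\sigma'\in\Sigma'}\ \bigwedge_{e\ni v}\ \bigvee_{\sigma:\,\psi_e(\sigma)=\sigma'}[(e,\sigma)\in Z].$$
Each element of $\Omega$ occurs exactly once, and an empty disjunction is false. For a left vertex $u$ and a label $\sigma$, the *bundle* of $(u,\sigma)$ is $\{(e,\sigma):e\ni u\}$. The bundles partition $\Omega$. Let $Z^\circ$ be the union of the bundles contained in $Z$.

**Lemma 12.** *In a yes-instance, some $Z$ has $Z=Z^\circ$, $|Z|=D$ and $F(Z)=1$. In a no-instance, every $Z$ satisfies*
$$D\cdot F(Z)+|Z^\circ|\le(1+\varepsilon)|Z|.$$

*Proof.* In a yes-instance, take the bundles given by a satisfying labeling.

In a no-instance, the inequality is immediate if $F(Z)=0$ or $|Z|\ge D/\varepsilon$, so assume neither holds. For each right vertex $v$, fix a label $\sigma'_v$ that makes its disjunction true. For each left vertex $u$, let $\Lambda(u)$ be the set of labels whose bundles lie in $Z$. Call $e=(u,v)$ *good* if $\sigma'_v\in\psi_e(\Lambda(u))$.

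We have $\sum_{e=(u,v)}|\Lambda(u)|=|Z^\circ|<D/\varepsilon$, so at most $\varepsilon D/2$ edges have $|\Lambda(u)|>2/\varepsilon^2$. Label each $v$ by $\sigma'_v$, and each $u$ by a uniformly random member of $\Lambda(u)$ (arbitrarily if it is empty). Each remaining good edge is satisfied with probability at least $\varepsilon^2/2$, so there are at most $2\delta D/\varepsilon^2=\varepsilon D/2$ of them.

Thus at least $(1-\varepsilon)D$ edges are not good. For each such edge $e=(u,v)$, the choice of $\sigma'_v$ gives an element $(e,\sigma)\in Z$ with $\psi_e(\sigma)=\sigma'_v$, and this element is not in $Z^\circ$. Hence $|Z|\ge|Z^\circ|+(1-\varepsilon)D$. Since $F(Z)=1$ also implies $D\le|Z|$, the inequality follows. ∎

### A.2 A Network

A *network* is an acyclic digraph with a source and a sink, whose arcs are *soft* or *rigid*. We compose networks in two ways, each of which adds a new source and a new sink.

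- In *series*, rigid arcs lead from the new source through the components, one after another, to the new sink. With no components, the result is a single rigid arc.
- In *parallel*, rigid arcs lead from the new source to each component's source, and from each component's sink to the new sink.

For $1\le j\le h$, a *word of rank $j$* is an element $w\in\Omega^{j-1}$. We define a network $N_w$ with source $s_w$ and sink $t_w$. If $w$ has rank $h$, then $N_w$ is one soft arc. Otherwise $N_w$ follows the formula $F$, with $N_{w\omega}$ in place of each $\omega\in\Omega$, series composition for $\vee$, and parallel composition for $\wedge$. Let $N$ be the network of the empty word. A path in $N$ can leave $N_w$ only through $t_w$.

A set $S$ of soft arcs *separates* $w$ if it meets every path from $s_w$ to $t_w$. For $w$ of rank below $h$, the construction gives
$$S\text{ separates }w\iff F(\{\omega:S\text{ separates }w\omega\})=1.\tag{6}$$
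The *class* of a word $w\omega$ consists of all $w\omega'$ with $\omega'$ in the bundle of $\omega$. The empty word forms its own class. Let $n_j(S)$ be the number of words of rank $j$ whose entire class is separated by $S$.

**Lemma 13.** *In a no-instance, every set $S$ of soft arcs of $N$ satisfies*
$$\sum_{j=1}^hD^{h-j}n_j(S)\le(1+\varepsilon)^{h-1}|S|.$$

*Proof.* Let $b_j$ be the number of separated words of rank $j$, so that $b_1=n_1(S)$ and $b_h=|S|$. Apply Lemma 12 to the set in (6), and sum over all words of rank $j<h$. This gives $Db_j+n_{j+1}(S)\le(1+\varepsilon)b_{j+1}$. By induction on $j$, we get $\sum_{i\le j}D^{j-i}n_i(S)\le(1+\varepsilon)^{j-1}b_j$. ∎

### A.3 The Reduction

**Reminder of Theorems 6 and 10.** *For fixed $h\ge2$, unless P = NP, CB has no $\alpha$-approximation with $\alpha<H_h$, and CBP has none with $\alpha<1+H_{h-1}$. This holds for identical voters with polynomially bounded integer prices.*

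*Proof.* For an integer $Q\ge0$, let
$$\eta=\frac{hH_h+Q(1+H_{h-1})}{h+Q}\le h.$$
For CB take $Q=0$. For CBP take $Q$ large enough that $\eta>\alpha$. In both cases, choose a rational $\varepsilon\in(0,1)$ with $(1+\varepsilon)^{h-1}\alpha\le\eta-\varepsilon$.

**Chains of levels.** Let $\mathcal P$ be the multiset of all functions $p$ on $\{1,\dots,h\}$ with $p(j)\in\{0,\dots,j-1\}$, where those with $p(h)=h-1$ appear $Q+1$ times and the others once. Let $T_p$ consist of $h,p(h),p(p(h)),\dots$, stopping before $0$. Let $\nu_j$ count the $p\in\mathcal P$ with $j\in T_p$ and $p(j)=0$.

Whether $j\in T_p$ depends only on the values of $p$ at arguments larger than $j$. Hence, for $0\le i<j$,
$$|\{p\in\mathcal P:j\in T_p,\ p(j)=i\}|=\begin{cases}(Q+1)\nu_h&\text{if }(j,i)=(h,h-1),\\ \nu_j&\text{otherwise.}\end{cases}\tag{7}$$
A walk that starts at $j$ and repeatedly moves to a uniformly random smaller nonnegative integer visits $H_j$ positive integers on average, since $H_j=1+\frac1j\sum_{i<j}H_i$. So the average of $|T_p|$ over $\mathcal P$ is $\eta$, and (7) gives
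$$\sum_j j\nu_j+Q\nu_h=\eta\,|\mathcal P|.\tag{8}$$

**The digraph.** Take a disjoint copy $N^p$ of $N$ for each $p\in\mathcal P$, and let $W$ be the total number of nodes in these copies. Let $R$ be the least integer with
$$\varepsilon R>(h+Q)W+1+Q(hW+2).\tag{9}$$
For each word $w$ of rank $j$, add $R\nu_jD^{h-j}$ *demand nodes*. Each of them has a rigid arc to the node $s_{w'}$ of $N^p$, for every $w'$ in the class of $w$ and every $p$ with $j\in T_p$. The digraph remains acyclic.

Every node gets a *cap*. A demand node of rank $j$ has cap $j$. If $w$ has rank $j\in T_p$, then the node $t_w$ of $N^p$ has cap $p(j)$. All other nodes have cap $h$.

**The election.** The parties of $\bar A$ are the nodes, and $A=\{a_1,\dots,a_h\}$ with $c_1=a_h$. There are $n=2M$ identical voters. Each ranks the nodes in a topological order, with tails above heads, followed by $a_1\succ\dots\succ a_h$.

**Prices.** Let $K=|\mathcal P|D^{h-1}$. For each soft arc $x\to y$, set $sw(x,y)=1$. The following swaps are *forbidden* and have price $hnK+1$:

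- $(x,y)$ for each rigid arc $x\to y$;
- $(x,a_j)$ whenever $j$ exceeds the cap of $x$;
- all swaps within $A$.

Every other swap is free.

**Targets.** Let $G=RD^{h-1}\sum_jj\nu_j$ and $G_1=RD^{h-1}\nu_h$. By (8), $G+QG_1=\eta RK$. Set
$$\varphi=\frac{\binom h2+G}{M}\qquad\text{and, for CBP,}\qquad\rho=\frac{G_1}{\binom h2+G+hW}.$$
There are at least $R\nu_jD^{h-1}$ demand nodes of rank $j$. Thus $G_1\le G\le h|\bar A|$, and both targets lie in $[0,1]$. Since $h$, $Q$ and $\varepsilon$ are constants, the size of the election and all prices are polynomial.

**Yes-instances.** Take $Z$ from Lemma 12. In each copy $N^p$, select the soft arcs of the words in $Z^{h-1}$, for a total of $K$ arcs. By (6) and the monotonicity of $F$, they separate every word in $Z^{j-1}$, for every $j$. Call the demand nodes of these words *chosen*.

Let $\ell(y)$ be the largest rank of a chosen node from which $y$ is reachable without using a selected arc, or $0$ if there is none. Then $\ell$ can decrease only along selected arcs. Demand nodes have no incoming arcs, so a chosen one has level equal to its rank and the others have level $0$.

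We check the caps of the sinks. Suppose that the node $t_w$ of $N^p$, with $w$ of rank $j\in T_p$, is reached from a chosen node of rank $k$. Then $k\in T_p$, and the path enters $N^p$ at some $s_{w'}$ with $w'$ of rank $k$. Since $Z$ is a union of bundles, $w'\in Z^{k-1}$, so $w'$ is separated. The path therefore stays inside $N_{w'}$ and avoids $t_{w'}$. It follows that $w'$ is a proper prefix of $w$, so $k<j$. As $k$ and $j$ both lie in $T_p$, we get $k\le p(j)$, as required.

Bribe every voter to the order $((a_1,\dots,a_h),\ell)$. It uses no forbidden swap and costs at most $K$ per voter. There are exactly $R\nu_jD^{h-1}$ chosen nodes of rank $j$. By (1), each voter gives $A$ between $\binom h2+G$ and $\binom h2+G+hW$ points, and gives $c_1$ at least $G_1$ points. The bribe is successful, so $\mathrm{OPT}\le nK$.

**No-instances.** Consider a bribe of cost at most $\alpha nK$. It uses no forbidden swap. Fix a voter $i$, with cost $\pi_i$ and new levels $\ell$. The levels respect the caps and do not decrease along rigid arcs. Let $S_p$ be the set of soft arcs of $N^p$ along which the level decreases. Then $\sum_p|S_p|\le\pi_i$.

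For a word $w$ of rank $j$, let $\ell_w\le j$ be the largest level of one of its demand nodes. Suppose that $j\in T_p$ and $\ell_w>p(j)$. For each $w'$ in the class of $w$, the copy $N^p$ has $\ell(s_{w'})>p(j)\ge\ell(t_{w'})$, so $S_p$ separates $w'$. Thus $w$ is counted by $n_j(S_p)$. Summing Lemma 13 over $p$ and using (7), we get
$$\sum_j\nu_jD^{h-j}\sum_{w\text{ of rank }j}\ell_w\ +\ Q\nu_h\sum_{w\text{ of rank }h}[\ell_w=h]\ \le\ (1+\varepsilon)^{h-1}\pi_i.\tag{10}$$

Define
$$\Phi_i=\mathrm{Borda}(\hat O_i,A)-\binom h2+Q\cdot\mathrm{Borda}(\hat O_i,c_1)=\sum_{x\in\bar A}\big(\ell(x)+Q[\ell(x)=h]\big).$$
The demand nodes contribute at most $R$ times the left side of (10). The other nodes contribute at most $(h+Q)W$. Averaging over the voters,
$$\frac1n\sum_i\Phi_i\le(\eta-\varepsilon)RK+(h+Q)W.\tag{11}$$

Now suppose that the bribe misses by at most $2/n=1/M$. Then $A$ receives on average at least $\binom h2+G-1$ points per voter. In CBP, $c_1$ receives on average at least
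$$\rho\left(\binom h2+G-1\right)-1\ \ge\ G_1-hW-2$$
points. Since $Q=0$ in CB, in both problems we have
$$\frac1n\sum_i\Phi_i\ge\eta RK-1-Q(hW+2).$$
Together with (11) and $K\ge1$, this contradicts (9).

**Conclusion.** On a yes-instance, an $\alpha$-approximation returns a bribe of cost at most $\alpha nK$ that misses by at most $2/n$. On a no-instance, no such bribe exists. Checking the algorithm's output therefore distinguishes the two cases in polynomial time. ∎
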